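\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\hS}{\hat{\mathcal S}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rad}{\mathfrak R_{\mathcal S}}
\newcommand{\Ball}{\mathbb B}
\DeclareMathOperator{\tr}{tr}
\newcommand\shortsection[1]{\medskip\noindent\textbf{#1.}}

\title{Sharp Complexity Bounds for Invariant Models\\ from Electrical Networks on the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, An and Huang bounded the covering numbers of invariant Lipschitz models by assigning each training example to a representative that approximately recovers it under the transformations. Their bound has no converse, and it says nothing below the resolution of the assignment. We replace the assignment by an electrical network on the sample and prove a bound that contains theirs as the case of a union of stars. The best network solves a convex program. For models with $k\gtrsim\log n$ outputs, it determines the metric entropy of the full invariant Lipschitz class up to a universal rescaling of the radius and an additive $\log 2$. This holds at every scale, for every Euclidean sample of size $n$ and every set of transformations. Networks also give the Rademacher complexity up to a universal factor, which tends to one as $n$ and $k/\log n$ grow. For scalar models, they give every polynomial entropy bound up to constants, and the Rademacher complexity up to $O(\sqrt{\min\{\log n,\ D+\log\log n\}})$, where $D$ is the doubling dimension. Examples show that sample covering numbers can rank transformations in the wrong order where networks rank them correctly.
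\end{abstract}

\section{Introduction}
A model that ignores rotations, crops or changes of viewpoint has fewer ways to fit noise. How much this restriction is worth depends on the data, since a transformation helps most when it brings many examples close together. Comparing transformations therefore calls for a measure of complexity that can be computed from the sample.

Most analyses count the balls needed to cover the input space modulo the transformations \cite{sokolic,sannai,petrache,sverdlov}. Zhu, An and Huang \cite{zhu} cover the sample instead. Suppose that $\hS$ recovers a sample $\cS$ of size $n$ to accuracy $\epsilon$ using the transformations. Their main result, Theorem 3.4, says that every invariant $\kappa$-Lipschitz class $\cH$ satisfies
\begin{equation}\label{eq:old}
N\Big(\tau+\kappa\epsilon\sqrt{1-|\hS|/n},\ \cH,\ L_2(\PP_\cS)\Big)\le N\big(\tau,\cH,L_2(\PP_{\hS})\big),
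\end{equation}
where $\PP_{\hS}$ weights a representative by the number of examples assigned to it. Chaining combines covers of many resolutions and gives better rates \cite{luxburg,gottlieb,weed}. These rates are sharp for many regular spaces, but they can be far from the truth on a given sample.

We show that the missing information is carried by the spectrum of an optimally weighted graph Laplacian. Edge weights record how many examples lie in each region and how well the regions are connected. Both affect the complexity, and counting balls captures neither.

\shortsection{Contributions}
We introduce the \emph{sample network induced by transformations} and extend \eqref{eq:old} to all such networks, with no further assumption on the models (Theorem~\ref{thm:upper}). Optimizing the network gives two quantities, $\Psi(\tau)$ and $V$. Our main result is that they are sharp on each individual sample (Theorem~\ref{thm:sharp}). For the class $\cH^*$ of all invariant Lipschitz models with $k$ outputs and a given output bound,
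\[
N(5\tau,\cH^*)\le e^{k\Psi(\tau)}\le 2N\Big(\frac{\tau}{2\gamma},\cH^*\Big),
\qquad
\Big(1-\frac1{2n}\Big)\frac{\sqrt k\,V}{\gamma}\le\Rad(\cH^*)\le\sqrt k\,V,
\]
where
\begin{equation}\label{eq:gamma}
\gamma=1+3\sqrt{\log(2n)/k}.
\end{equation}
For $50{,}000$ examples and $100$ outputs, $\gamma<2.1$. In the covering estimate, the order of $\gamma$ is optimal for every $k$ up to a factor $\sqrt{\log\log n}$.

For scalar models, the setting of \cite{zhu}, $\gamma$ has order $\sqrt{\log n}$. We remove this loss for polynomial entropy bounds on every sample. For the Rademacher complexity we reduce it to $\sqrt{\log\log n}$ on samples of bounded doubling dimension (Theorem~\ref{thm:scalar}). Finally, $V$ is always at most a constant times the chaining bound, and it can be smaller by an unbounded factor.

\section{Preliminaries}
\shortsection{Data transformations}
Let $\cX$ be a subset of a normed space, and let $\cS$ be a sample of $n$ examples. Repeated examples are treated as distinct elements. Let $\cG$ be any set of maps $\cX\to\cX$, and put $\cG(x)=\{x\}\cup\{g(x):g\in\cG\}$. Give a pair $x,y\in\cS$ the cost $\operatorname{dist}(\cG(x),\cG(y))$, and let $\rho$ be the resulting shortest-path pseudometric on $\cS$. This is the distance computed by the algorithm of \cite{zhu}. It is at most their path-integral distance $\rho_\cG$,\footnote{The function $v(y)=\min_{z\in\cS}[\rho(x,z)+\operatorname{dist}(y,\cG(z))]$ is $1$-Lipschitz and equals $\rho(x,z)$ on $\cG(z)$. Along a rectifiable path, its derivative vanishes almost everywhere on each of these finitely many level sets. Hence $\rho(x,y)$ is at most the length that any path from $x$ to $y$ spends outside the orbits.} so each of their sample covers is also a cover for $\rho$. The sample covering number $N(\epsilon,\cS,\rho)$ is the least size of a subset of $\cS$ within distance $\epsilon$ of every example.

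\shortsection{Invariant models}
Fix $\kappa>0$ and $B\in(0,\infty]$, and let $|\cdot|$ be the Euclidean norm. A model $h:\cX\to\R^k$ is \emph{admissible} if it is $\kappa$-Lipschitz, satisfies $|h|\le B$, and is constant on $\cG(x)$ for each $x\in\cS$. Then $|h(x)-h(y)|\le\kappa\rho(x,y)$ on $\cS$. The models in \eqref{eq:old} are admissible with $k=1$ and $B=\infty$.

\shortsection{Complexity measurements}
Write $\|h\|_\cS^2=\frac1n\sum_{x\in\cS}|h(x)|^2$. The covering number $N(\tau,\cH)=N(\tau,\cH,L_2(\PP_\cS))$ is the least number of closed balls of radius $\tau$ in this seminorm that cover $\cH$. Centers may lie outside $\cH$, as they do in the proof of \eqref{eq:old}. Requiring them to lie inside costs at most a factor two in the radius. The Rademacher complexity is
\[
\Rad(\cH)=\frac1n\,\E\sup_{h\in\cH}\sum_{x\in\cS}\langle\sigma_x,h(x)\rangle,
\]
where the $\sigma_x$ are independent and uniform on $\{-1,1\}^k$. The symbols $\lesssim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence.

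\section{Sharp Complexity of Invariant Models}
Section~\ref{sec:network} defines sample networks and gives the upper bound for an arbitrary model class. Section~\ref{sec:converse} gives the converse. Section~\ref{sec:scalar} compares networks with covers and sharpens the converse for scalar models. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Sample Networks Induced by Data Transformations}\label{sec:network}
Fix a proper subset $\hS$ of $\cS$ and put $U=\cS\setminus\hS$. If $B<\infty$, add a vertex $o$ at which every model is given the value zero; in this case $\hS$ may be empty. The \emph{anchors} are the elements of $\hS$, together with $o$ if it is present.

The \emph{edges} are the pairs $e=\{x,y\}\subseteq\cS$ that meet $U$, with length $\ell_e=\kappa\rho(x,y)$, and the pairs $\{x,o\}$ with $x\in U$, with length $B$. There are at most $n^2$ edges. For $e=\{x,y\}$, let $b_e\in\R^U$ be the restriction of $\mathbf 1_x-\mathbf 1_y$ to $U$.

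\begin{definition}[Sample network]
A \emph{sample network} is a choice of conductances $c_e\ge0$ such that
\[
\sum_e c_e\ell_e^2\le1\qquad\text{and}\qquad L_c=\sum_e c_e b_eb_e^\top\ \text{ is invertible}.
\]
\end{definition}

Invertibility means that each example is joined to an anchor by a path of positive conductances. Consider the random walk that chooses edges in proportion to their conductances and stops at the first anchor it meets. Let $P(x,z)$ be the probability that the walk from $x$ stops at $z\in\hS$. Define
\[
Ph(x)=\sum_{z\in\hS}P(x,z)h(z),\qquad \PP_c(z)=\frac1n\sum_{x\in\cS}P(x,z).
\]
An example may thus be shared among several representatives, and may reach them through other examples.

\begin{definition}[Network entropy and network complexity]
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L_c$, and let $a_j=(n\lambda_j)^{-1/2}$. With $\log_+=\max(\log,0)$, set
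\[
\Psi_c(\tau)=\sum_j\log_+\frac{a_j}{\tau},\qquad V_c=\frac1n\sqrt{\tr L_c^{-1}}.
\]
The \emph{network entropy} $\Psi(\tau)$ and the \emph{network complexity} $V$ are their infima over all sample networks.
\end{definition}

In electrical terms, $\tr L_c^{-1}$ is the sum of the effective resistances from the examples to the set of anchors.

\begin{theorem}\label{thm:upper}
Let $\cH$ be any class of admissible models and let $c$ be any sample network. For all $\tau\ge0$ and $\eta>0$,
\begin{equation}\label{eq:new}
N\big(\tau+\eta,\cH,L_2(\PP_\cS)\big)\le N\big(\tau,\cH,L_2(\PP_c)\big)\cdot e^{k\Psi_c(\eta/5)}.
\end{equation}
The exponential factor can be omitted when $\eta\ge a_1$. Moreover,
\[
\Rad(\cH)\le\Rad(P\cH)+\sqrt k\,V_c.
\]
\end{theorem}

To recover \eqref{eq:old}, join each $x\in U$ to its representative $z(x)$ with conductance $1/(n\eta^2)$. This union of stars is a sample network whenever $\eta>0$ and
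\[
\eta\ge\kappa\Big(\frac1n\sum_{x\in U}\rho(x,z(x))^2\Big)^{1/2}.
\]
It has $a_1=\eta$ and $\PP_c=\PP_{\hS}$, and the right side is at most $\kappa\epsilon(1-|\hS|/n)^{1/2}$. Even this network replaces the worst recovery error by the root mean square error. Inequality \eqref{eq:new} also applies to every smaller $\eta$. If $\hS$ is empty, the first factor on its right side is one and $P\cH=\{0\}$, so both bounds depend on the models only through $k$, $\kappa$ and $B$.

\subsection{Matching Lower Bounds on Every Sample}\label{sec:converse}
Let $\cH^*$ be the class of all admissible models that vanish on $\hS$. For this class, Theorem~\ref{thm:upper} consists of the network terms alone. When $\hS$ is empty, $\cH^*$ contains every admissible model.

\begin{theorem}\label{thm:sharp}
Suppose that the input norm is Euclidean or that $k=1$, and let $\gamma$ be as in \eqref{eq:gamma}. For every $\cS$, $\cG$, $\hS$ and $\tau>0$,
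\begin{gather}
N(5\tau,\cH^*)\ \le\ e^{k\Psi(\tau)}\ \le\ 2N\Big(\frac{\tau}{2\gamma},\cH^*\Big),\label{eq:sharpN}\\
\Big(1-\frac1{2n}\Big)\frac{\sqrt k\,V}{\gamma}\ \le\ \Rad(\cH^*)\ \le\ \sqrt k\,V.\label{eq:sharpR}
\end{gather}
\end{theorem}

The theorem needs no bound on the dimension, no group structure and no regularity of the data. For $k\ge\log(2n)$ we have $\gamma\le4$. Any other bound based only on Lipschitzness, boundedness and invariance on the sample can then improve on the network terms only by constants, whatever the sample. If $n$ and $k/\log n$ tend to infinity, then $\Rad(\cH^*)=(1-o(1))\sqrt k\,V$ uniformly over samples and transformations.

If $\cG$ is a compact group of isometries of $\cX$, averaging an admissible model over $\cG$ makes it invariant everywhere and preserves its values on $\cS$. In that case the theorem also holds for models that are invariant on all of $\cX$.

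\subsection{Refined Analysis of Scalar Models}\label{sec:scalar}
Put $d=\kappa\rho$, and let $\Delta(x)=\min\{B,d(x,\hS)\}$ be the distance from $x$ to the anchors. The distance to an empty set is infinite. For integers $i\ge0$, define
\[
q_i=\min_{Z\subseteq U,\ |Z|<2^i}\big\|\min\{\Delta,\,d(\cdot,Z)\}\big\|_\cS .
\]
This is the best root mean square recovery error with fewer than $2^i$ additional representatives. Superposing the corresponding stars shows that networks include chaining.

\begin{proposition}\label{prop:chain}
We have $V\le n^{-1/2}\sum_{i\ge0}2^{i/2}q_i$. If $\hS$ is empty, then
\[
V\le4\kappa\int_0^{B/\kappa}\sqrt{\frac{N(\epsilon,\cS,\rho)}n}\,d\epsilon .
\]
\end{proposition}

The next theorem gives converses for one output that avoid the factor $\sqrt{\log n}$.

\begin{theorem}\label{thm:scalar}
Let $k=1$. The following hold for every input norm and every $\cS$, $\cG$ and $\hS$.
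\begin{enumerate}
\item[(a)] For every $p>0$,
\[
\sup_{\tau>0}\tau^p\log N(\tau,\cH^*)\ \asymp_p\ \sup_{\tau>0}\tau^p\,\Psi(\tau)\ \asymp_p\ \max_i2^iq_i^p .
\]
\item[(b)] $\Rad(\cH^*)\gtrsim n^{-1/2}\max_i2^{i/2}q_i$.
\item[(c)] Let $D\ge1$. If every ball of $(\cS,\rho)$ can be covered by $2^D$ balls of half the radius, then
\[
\frac{V}{\sqrt{D+\log\log(3n)}}\ \lesssim\ \Rad(\cH^*)\ \le\ V .
\]
\end{enumerate}
\end{theorem}

By (a), whenever an estimate $\log N(\tau,\cH^*)\le(A/\tau)^p$ is true for all $\tau$, networks prove it with $A$ multiplied by a constant depending only on $p$. By (b) and Proposition~\ref{prop:chain}, $\Rad(\cH^*)\asymp V$ whenever $\sum_i2^{i/2}q_i$ is comparable to its largest term. Part (c) also applies when many scales contribute equally.

\section{Network Estimation Algorithm}
Finding a smallest sample cover is NP-hard. Finding a best network is a convex problem.

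\shortsection{Step 1}
Compute $\rho$ from the orbit distances by shortest paths, as in \cite{zhu}. Sampling the orbits can only overestimate the lengths, so the resulting upper bounds remain valid.

\shortsection{Step 2}
Minimize $\Psi_c(\tau)$ or $\tr L_c^{-1}$ subject to $c\ge0$ and $\sum_ec_e\ell_e^2\le1$. Both objectives are traces of convex functions of $L_c$, and hence are convex in $c$. In particular, $(nV)^2$ is the value of a semidefinite program of polynomial size: minimize $\tr Y$ under these constraints and
$\left(\begin{smallmatrix}L_c&I\\ I&Y\end{smallmatrix}\right)\succeq0$.

\shortsection{Step 3}
Certify the result. If a symmetric matrix $F$ satisfies $|Fb_e|\le\ell_e$ for all $e$, then every network satisfies
\[
(\tr F)^2\le\tr(L_c^{-1})\tr(FL_cF)\le\tr L_c^{-1}.
\]
Thus $\tr F/n\le V\le V_c$. Lemma~\ref{lem:F} shows that some $F$ attains $V$.

\section{Data-driven Selection of Data Transformations}
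\shortsection{Suitability measurement}
Take $\hS=\emptyset$ and $B<\infty$. Fix candidates $\cG_1,\dots,\cG_M$ and a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. Let $\cH_t$ be a fixed class of $\kappa$-Lipschitz models that are bounded by $B$ and $\cG_t$-invariant on the support of the data. Write $R$ and $R_\cS$ for the population and empirical risks. Theorem~\ref{thm:upper}, fact (A5) below and a union bound show that, with probability at least $1-\delta$ over an i.i.d.\ sample,
\[
R(h)\le R_\cS(h)+2\sqrt{2k}\,V(\cG_t)+3\sqrt{\frac{\log(2M/\delta)}{2n}}
\qquad\text{for all $t$ and all }h\in\cH_t .
\]
This suggests ranking the candidates by $V$.

\shortsection{Advantages}
The score requires no training and no choice of resolution. Under the hypotheses of Theorem~\ref{thm:sharp}, it orders the Rademacher complexities of two full classes correctly whenever their scores differ by a factor greater than $2\gamma$.

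\shortsection{Limitations}
Like the sample covering number, $V$ does not measure the effect of invariance on the training error or on $\kappa$. The lower bounds concern the full class, and a particular architecture may be much simpler. For $k=1$, we have not determined whether $\Rad(\cH^*)\asymp V$ on every sample. We have not tested the score on real datasets.

\section{Examples}
In this section the norm is Euclidean, $\kappa=1$ and $\hS=\emptyset$. Any configuration $y_1,\dots,y_n$ can be induced by a transformation. Take examples $x_i$ far from each other and from the $y_j$, and let $\cG=\{g\}$ with $g(x_i)=y_i$. Then $\rho(x_i,x_j)=|y_i-y_j|$. Two configurations can therefore be regarded as two choices of transformations on one sample.

\subsection{Sample Covering Numbers Can Give the Wrong Ranking}
Let $k=B=1$.

\shortsection{Unequal orbits}
Suppose that the configuration has distinct points at mutual distance $2$, with multiplicities $n_j$. The values at these points can be chosen freely in $[-1,1]$, so $\Rad(\cH^*)\asymp\frac1n\sum_j\sqrt{n_j}$. With $\sqrt n$ equal multiplicities, this has order $n^{-1/4}$. With $n^{3/5}$ singletons and one point carrying all other examples, it has order $n^{-2/5}$. The first choice has no larger a sample covering number at any resolution, yet its complexity is polynomially larger. By Theorem~\ref{thm:sharp}, $V$ selects the second for large $n$.

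\shortsection{Equal volume growth}
Counting the examples in each ball up to constants does not repair the ranking. Let $n=4^J$ and $m=2^J$. First take the grid $\{0,\frac1m,\dots,\frac{m-1}m\}^2$. Give conductance $1/4$ to neighboring pairs and $1/(2n)$ to each edge to $o$. This is a sample network, with eigenvalues
\[
\frac1{2n}+\sin^2\frac{\pi a}{2m}+\sin^2\frac{\pi b}{2m}\ \ge\ \frac{1/2+a^2+b^2}{n},\qquad0\le a,b<m.
\]
Hence $V\lesssim\sqrt{(\log n)/n}$, whereas the chaining integral has order $(\log n)/\sqrt n$.

Next take the tree of points $y_w=\frac16\sum_{j=1}^J2^{-j}e_{j,w_j}$, where $w\in\{1,2,3,4\}^J$ and the $e_{j,a}$ are orthonormal. Words that first differ at position $j$ are at distance between $2^{-j}/6$ and $2^{-j}/3$. For any signs $s$, the function $\frac1{24}\sum_j2^{-j}s(w_1,\dots,w_j)$ is therefore $1$-Lipschitz and bounded by one. Choose each sign to agree with the sum of the $\sigma_x$ over the words with that prefix. This gives
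\[
\Rad(\cH^*)\gtrsim\frac1n\sum_{j=1}^J2^{-j}\,4^j\sqrt{n4^{-j}}\asymp\frac{\log n}{\sqrt n}.
\]
In both configurations, every ball of radius $\epsilon\le1$ contains $\asymp1+n\epsilon^2$ examples. The covering number of the tree is at most $\max\{1,1/(9\epsilon^2)\}$. That of the grid is at least this number when $\epsilon\ge1/m$, and equals $n$ otherwise. So covering numbers never favor the grid, while for large $n$ the score $V$ correctly does. The two rates are familiar from matching theory \cite{akt,kloeckner}; the point is that one computable quantity distinguishes them.

\subsection{The Factor $\gamma$ Is Nearly Necessary}
Let $m$ be large and even, and let $k$ be arbitrary. Divide $[-\frac12,\frac12]^{m^2}$ into cubes of side $1/m$, and let $\cS$ be their centers. Take no transformations and $B=m$. Then $m^2\asymp\log n/\log\log n$.

By the Poincar\'e inequality, a scalar $1$-Lipschitz function on the unit cube has standard deviation at most $1/\pi$. Rounding a point to $\cS$ moves it by at most $1/2$. Each output of a model is thus within $\|\cdot\|_\cS$-distance $1$ of a constant in $[-m,m]$, and $N(2\sqrt k,\cH^*)\le m^k$.

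The $n\times m^2$ data matrix $X$ has orthogonal columns of squared norm at least $n/16$. Every network satisfies $\tr X^\top L_cX\le\sum_e c_e\ell_e^2\le1$. Hence $\sum_{j\le m^2}\lambda_j\le16/n$, so $a_{m^2/2}\ge m/\sqrt{32}$ and $\Psi(m/16)\ge m^2/2$. Since $e^{km^2/2}>2m^k$, the second inequality of \eqref{eq:sharpN} fails if $\gamma$ is replaced by any positive number at most
\[
\frac{m}{64\sqrt k}\asymp\sqrt{\frac{\log n}{k\log\log n}}.
\]

\section{Related Work}
\shortsection{Bounds from covers of the inputs}
Covers of quotient spaces underlie the bounds of \cite{sokolic,sannai,petrache} and the recent analysis of canonization in \cite{sverdlov}. For Lipschitz classes, the method goes back to Kolmogorov and Tikhomirov \cite{kt}. Versions for learning appear in \cite{luxburg,gottlieb}, and \cite{gottlieb} already uses an average recovery error. Weed and Bach \cite{weed} treat the dual problem of Wasserstein convergence, with finite-sample bounds and upper and lower bounds on the asymptotic exponent. We know of no earlier determination of the entropy of a Lipschitz class that has universal constants for all samples and all scales.

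\shortsection{Bounds from the function space}
Exact gains from invariance are known for linear models \cite{elesedy} and for kernel regression on manifolds \cite{tahmasebi}. Bizeul and Klartag \cite{bizeul} estimate the entropy of Lipschitz functions under log-concave measures. Graph spectra have been used to bound transductive Rademacher complexity \cite{elyaniv} and the spread of Lipschitz images of a metric space \cite{kozdoba}. Inverse Laplacians estimate matching costs on surfaces \cite{ast} and on networks \cite{zhai}. The minimization of total effective resistance was studied in \cite{ghosh}.

\shortsection{Sources of the techniques}
The closest precedent for the proof of Theorem~\ref{thm:sharp} is the work of Juditsky and Nemirovski \cite{jn}. They show that linear estimation over intersections of ellipsoids is nearly minimax by turning a dual solution into a Gaussian prior. We apply this idea to an entropy objective, and use concentration over the outputs, as in \cite{jl}, to remove the logarithmic loss. Lemma~\ref{lem:kkt} is a form of the equivalence theorem of optimal design \cite{kiefer}. The proof of Theorem~\ref{thm:scalar} uses radii like those of Mettu and Plaxton \cite{mp}, Lipschitz truncation \cite{hajlasz}, and the counting of scales by volume growth \cite{klmn}. The upper estimate in its part (a) parallels Carl's inequality \cite{carl}.

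\section{Conclusion}
A sample cover is a network made of stars. Allowing all networks strengthens the covering bound for invariant Lipschitz models and makes its optimization convex. With logarithmically many outputs, the result is sharp up to universal constants on every Euclidean sample. The main remaining question is whether $V$ is always within a constant factor of the scalar Rademacher complexity.

\appendix
\section{Standard Tools}
Call a random variable $\xi$ \emph{$a$-subgaussian} if $\E e^{t\xi}\le e^{a^2t^2/2}$ for all real $t$.

\begin{enumerate}
\item[(A1)] \emph{Extension} (McShane, Kirszbraun). A Lipschitz function from a subset of a metric space to $\R$ extends to the whole space with the same constant. The same holds for maps from a subset of a Hilbert space to $\R^k$.

\item[(A2)] \emph{Rademacher sums.} For a uniform sign vector $\sigma$, the sum $\xi=\langle\sigma,v\rangle$ is $|v|$-subgaussian, $\E|\xi|\ge|v|/\sqrt3$, and $\E\xi^4\le3|v|^4$.

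\item[(A3)] \emph{Norm concentration.} If $\xi_1,\dots,\xi_k$ are independent and $1$-subgaussian, and $\gamma\ge1$, then
\[
\PP\Big(\sum_j\xi_j^2>\gamma^2k\Big)\le(\gamma^2e^{1-\gamma^2})^{k/2}\le e^{-k(\gamma-1)^2/2}.
\]
This is Markov's inequality applied with $\E e^{s\xi_j^2}\le(1-2s)^{-1/2}$ and $2s=1-\gamma^{-2}$.

\item[(A4)] \emph{Dudley's tail bound} \cite[Theorem 8.1.6]{vershynin}. Let $(T,d)$ be a finite pseudometric space, and suppose that $f(x)-f(y)$ is $d(x,y)$-subgaussian for all $x,y$. For $s\ge0$, with probability at least $1-2e^{-s^2}$,
\[
\max_{x,y\in T}|f(x)-f(y)|\lesssim\int_0^\infty\sqrt{\log N(\epsilon,T,d)}\,d\epsilon+s\operatorname{diam}T .
\]

\item[(A5)] \emph{Generalization} \cite{mohri,maurer}. Fix a class $\cH$ and a $[0,1]$-valued loss that is $1$-Lipschitz in the prediction. With probability at least $1-\delta$ over an i.i.d.\ sample, all $h\in\cH$ satisfy
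$R(h)\le R_\cS(h)+2\sqrt2\,\Rad(\cH)+3\sqrt{\log(2/\delta)/(2n)}$.
\end{enumerate}

\section{Proofs}\label{app:proofs}
We identify a function that vanishes on the anchors with a matrix $u\in\R^{U\times k}$. Thus $\|u\|_\cS=\|u\|_F/\sqrt n$, where $\|\cdot\|_F$ is the Frobenius norm. The signs $(\sigma_x)_{x\in U}$ form a matrix $\sigma$ of the same shape.

\subsection{Proof of Theorem~\ref{thm:upper}}
\shortsection{Summary}
We split each model into a part determined by the anchors and a remainder in a fixed ellipsoid, and then bound the two parts separately.

\shortsection{Step (I)}
Let $\mathcal E(h)=\sum_{e=\{x,y\}}c_e|h(x)-h(y)|^2$. An admissible $h$ has $\mathcal E(h)\le\sum_ec_e\ell_e^2\le1$. The function $Ph$ agrees with $h$ on the anchors and is harmonic on $U$. It is therefore $\mathcal E$-orthogonal to $u=h-Ph$, and
\[
\tr u^\top L_cu=\mathcal E(u)=\mathcal E(h)-\mathcal E(Ph)\le1 .
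\]
Hence $u$ lies in an ellipsoid $W$ whose semi-axes for $\|\cdot\|_\cS$ are the $a_j$, each repeated $k$ times.

Since $\sum_zP(x,z)\le1$, Jensen's inequality gives $\|Pv\|_\cS\le\|v\|_{L_2(\PP_c)}$ for every $v:\hS\to\R^k$. Applying $P$ to a cover of $\cH$ in $L_2(\PP_c)$ and adding a cover of $W$, we obtain
\[
N(\tau+\eta,\cH)\le N(\tau,\cH,L_2(\PP_c))\,N(\eta,W).
\]
If $\eta\ge a_1$, then $N(\eta,W)=1$.

\shortsection{Step (II)}
Put $s=\eta/\sqrt2$, and let $W'$ be the projection of $W$ onto the axes with $a_j>s$. Each point of $W$ is within $s$ of its projection. By orthogonality, an $s$-cover of $W'$ in its span is an $\eta$-cover of $W$.

The ellipsoid $W'$ contains the ball of radius $s$ in its span. The balls of radius $s/2$ around a maximal $s$-separated subset of $W'$ thus have disjoint interiors and lie in $\frac32W'$. Comparing volumes gives
\[
N(\eta,W)\le\prod_{a_j>s}(3a_j/s)^k\le e^{k\Psi_c(\eta/5)},
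\]
because $3\sqrt2<5$.

\shortsection{Step (III)}
We have $\sup_{u\in W}\langle\sigma,u\rangle=\|L_c^{-1/2}\sigma\|_F$. Its expectation is at most $(k\tr L_c^{-1})^{1/2}=n\sqrt k\,V_c$. Together with $h=Ph+u$, this proves the Rademacher bound. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\shortsection{Problem setup}
The upper bounds on $N$ and $\Rad$ follow from Theorem~\ref{thm:upper}. For the lower bounds, define
\[
K=\{u\in\R^{U\times k}:\ |b_e^\top u|\le\ell_e\text{ for every edge }e\}.
\]
This is exactly the set of restrictions of models in $\cH^*$. Indeed, given $u\in K$, set $u=0$ on $\hS$ and give the value $u(x)$ to all of $\cG(x)$. Since $\rho(x,y)\le\operatorname{dist}(\cG(x),\cG(y))$, this is a well-defined $\kappa$-Lipschitz map on the union of the orbits. Extend it by (A1), and project its values onto the ball of radius $B$.

Some lengths may be zero. For $\zeta>0$, let $K^\zeta$ be defined with the lengths $\ell_e+\zeta$. These sets are compact, because every $x\in U$ has an edge to an anchor. They decrease to $K$ as $\zeta\downarrow0$, so they converge to $K$ in Hausdorff distance. A network for the increased lengths is also a network for the original ones.

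\shortsection{Summary}
\textbf{(I)} An optimal network yields a covariance matrix that satisfies all edge constraints in mean square. \textbf{(II)} Independent outputs with this covariance satisfy the constraints simultaneously, up to $\gamma$. \textbf{(III)} The resulting random model is unlikely to lie in any given small ball. \textbf{(IV)} A similar model built from the signs correlates with them.

\shortsection{Step (I)}
We use the following optimality condition twice.

\begin{lemma}\label{lem:kkt}
Suppose that all lengths are positive. Let $\varphi:(0,\infty)\to[0,\infty)$ be continuously differentiable and nonincreasing, with $\varphi(0+)=\infty$. There is a network $c$ such that the positive semidefinite matrix $Q=-\varphi'(L_c)$ satisfies
\[
b_e^\top Qb_e\le\ell_e^2\tr(QL_c)\qquad\text{for every edge }e.
\]
\end{lemma}
\begin{proof}
The set $\{c\ge0:\sum_ec_e\ell_e^2\le1\}$ is compact and contains a network. The function $\tr\varphi(L_c)$ tends to infinity as $L_c$ approaches a singular matrix. It therefore attains its minimum at a network $c$. Along the feasible path $(1-t)c+t\ell_e^{-2}\mathbf 1_e$, its derivative at $t=0$ is $\tr(QL_c)-b_e^\top Qb_e/\ell_e^2$. This derivative must be nonnegative.
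\end{proof}

\begin{lemma}\label{lem:F}
There is a positive semidefinite $F\in\R^{U\times U}$ with $\tr F\ge nV$ and $|Fb_e|\le\ell_e$ for every $e$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:kkt} with the lengths $\ell_e+\zeta$ and $\varphi(\lambda)=1/\lambda$, so that $Q=L_c^{-2}$. The matrix $F_\zeta=L_c^{-1}/(\tr L_c^{-1})^{1/2}$ satisfies $|F_\zeta b_e|\le\ell_e+\zeta$ and $\tr F_\zeta=nV_c\ge nV$. The edges to the anchors bound its columns. Take a limit point as $\zeta\downarrow0$.
\end{proof}

\shortsection{Step (II)}
Let $f\in\R^{U\times k}$ have independent columns $f_1,\dots,f_k$, and suppose that each $b_e^\top f_j$ is $(\ell_e/\sqrt k)$-subgaussian. By (A3) and a union bound over the edges,
\begin{equation}\label{eq:round}
\PP(f\notin\gamma K)\le n^2(2n)^{-9/2}\le\frac1{12n^2}.
\end{equation}
The same statement holds for the increased lengths and $K^\zeta$.

\shortsection{Step (III)}
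Multiplying $\kappa$, $B$ and $\tau$ by a common factor does not change \eqref{eq:sharpN}. We may thus assume $n\tau^2=1$. Then $a_j/\tau=\lambda_j^{-1/2}$ and $\|u\|_\cS=\tau\|u\|_F$. Apply Lemma~\ref{lem:kkt} with the lengths $\ell_e+\zeta$ and
\[
\varphi(\lambda)=\begin{cases}\lambda-1-\log\lambda,&\lambda\le1,\\0,&\lambda>1.\end{cases}
\]
The eigenvalues of $Q$ are $(1/\lambda_j-1)_+$. Put $J=\tr(QL_c)=\sum_j(1-\lambda_j)_+$. If $J=0$, then $\Psi(\tau)=0$ and the claim is trivial. Otherwise, let $f$ have independent centered Gaussian columns with covariance $Q/(kJ)$. By Lemma~\ref{lem:kkt} and \eqref{eq:round}, $f\in\gamma K^\zeta$ with probability at least $1/2$.

A centered Gaussian $g$ of variance $v$ satisfies $\E e^{-s(g-z)^2}\le(1+2sv)^{-1/2}$ for all $s\ge0$ and all real $z$. Apply this in an eigenbasis of $L_c$, with $s=kJ$. For every matrix $z$,
\[
\E e^{-kJ\|f-z\|_F^2}\le\prod_{\lambda_j<1}\Big(\frac{\lambda_j}{2-\lambda_j}\Big)^{k/2}\le2^{-kJ/2}e^{-k\Psi_c(\tau)}.
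\]
The last step uses $2-\lambda\ge2^{1-\lambda}$ on $[0,1]$. Since $0.55^2<\frac12\log2$, Markov's inequality gives
\[
\PP\big(\|f-z\|_\cS\le0.55\,\tau\big)\le e^{-k\Psi_c(\tau)}\le e^{-k\Psi(\tau)}.
\]
It follows that $N(0.55\,\tau/\gamma,K^\zeta)\ge\frac12e^{k\Psi(\tau)}$. For small $\zeta$, every point of $K^\zeta$ is within $0.05\,\tau/\gamma$ of $K$. Hence $N(\tau/(2\gamma),K)\ge\frac12e^{k\Psi(\tau)}$, which completes \eqref{eq:sharpN}.

\shortsection{Step (IV)}
Take $F$ from Lemma~\ref{lem:F}, and set $f=F\sigma/\sqrt k$ and $Y=\langle\sigma,f\rangle$. By (A2), inequality \eqref{eq:round} applies to $f$. Since $F$ is positive semidefinite,
\[
\E Y=\sqrt k\tr F,\qquad\operatorname{Var}Y\le2\|F\|_F^2\le2(\tr F)^2.
\]
Thus $\E Y^2\le3(\E Y)^2$. Use the model $f/\gamma$ when it belongs to $K$, and the zero model otherwise. By Cauchy--Schwarz,
\[
\gamma n\,\Rad(\cH^*)\ge\E\big[Y\mathbf 1\{f\in\gamma K\}\big]\ge\E Y-\sqrt{\frac{\E Y^2}{12n^2}}\ge\Big(1-\frac1{2n}\Big)\sqrt k\,nV.
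\]
This proves \eqref{eq:sharpR}. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}
\begin{lemma}\label{lem:stars}
For $0\le i\le I$, let $w_i$ and $\bar q_i$ be positive, with $\sum_iw_i\le1$ and $\bar q_i\ge q_i$. There is a network such that $a_j\le\bar q_i/\sqrt{w_i}$ whenever $i\le I$ and $j\ge2^i$.
\end{lemma}
\begin{proof}
Let $Z_i$ attain $q_i$. Join each $x\in U\setminus Z_i$ to a nearest vertex among $Z_i$ and the anchors, with conductance $w_i/(n\bar q_i^2)$. Add these conductances over $i$. Then $\sum_ec_e\ell_e^2\le\sum_iw_i\le1$. If $u\in\R^U$ vanishes on $Z_i$, then $u^\top L_cu\ge w_i|u|^2/(n\bar q_i^2)$. As $Z_0$ is empty, $L_c$ is invertible. As $|Z_i|<2^i$, the Courant--Fischer theorem gives the claim.
\end{proof}

Take $I=\lfloor\log_2|U|\rfloor$, and let the $w_i$ sum to one and be proportional to $2^{i/2}\bar q_i$. Then
\[
V_c^2=\frac1n\sum_ja_j^2\le\frac1n\sum_i\frac{2^i\bar q_i^2}{w_i}=\frac1n\Big(\sum_i2^{i/2}\bar q_i\Big)^2.
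\]
Letting $\bar q_i\downarrow q_i$ proves the first claim.

Now let $\hS$ be empty. We have $q_i\le B$, and $q_i\le\kappa\epsilon$ whenever $N(\epsilon,\cS,\rho)<2^i$. Therefore
\[
q_i\le\kappa\int_0^{B/\kappa}\mathbf 1\{N(\epsilon,\cS,\rho)\ge2^i\}\,d\epsilon .
\]
Multiply by $2^{i/2}$, sum over $i$, and use $\sum_{2^i\le N}2^{i/2}\le4\sqrt N$. \qed

\subsection{Proof of Theorem~\ref{thm:scalar}(a) and (b)}
\shortsection{Problem setup}
For $k=1$, the set $K$ consists of the functions $u$ on $U$ that are $1$-Lipschitz for $d$ and satisfy $|u|\le\Delta$. The function $\Delta$ is itself $1$-Lipschitz. If $\Delta=0$, all the quantities in the theorem vanish by Lemma~\ref{lem:stars}, so assume otherwise. Write $\Ball(x,r)=\{y\in U:d(x,y)\le r\}$, and let $\mu$ give mass $1/n$ to each point of $U$. Put $A=\max_i2^{i/p}q_i$.

\begin{lemma}\label{lem:bumps}
There are $m\ge1$, $\beta>0$ and nonnegative functions $\phi_1,\dots,\phi_m\in K$ with disjoint supports such that
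\[
\|\phi_j\|_\cS\ge\beta\quad\text{for all }j,\qquad\beta\,m^{1/2+1/p}\gtrsim_pA.
\]
\end{lemma}
\begin{proof}
For $\eta>0$, define
\[
r_\eta(x)=\min\Big\{\Delta(x),\ \min\{r>0:r^2\mu(\Ball(x,r))\ge\eta^2\}\Big\},\qquad T(\eta)=\int r_\eta^2\,d\mu.
\]
The inner minimum exists by right continuity. The inclusion $\Ball(x,r)\subseteq\Ball(y,r+d(x,y))$ shows that $r_\eta$ is $1$-Lipschitz. Also $r_\eta\le r_{s\eta}\le sr_\eta$ for $s\ge1$, so $T$ is continuous.

Let $\alpha=4/(p+2)\in(0,2)$, and note that $1/(2-\alpha)=1/2+1/p$. Since $T(\eta)\le\min\{n\eta^2,\max\Delta^2\}$, the ratio $T(\eta)/\eta^\alpha$ attains a positive maximum at some $\eta_*$. Write this maximum as $A_0^{2-\alpha}$.

\shortsection{Step (I)}
We show that $A\lesssim_pA_0$. Fix $\eta$ and write $r=r_\eta$. Go through $U$ in order of increasing $r$. Select $x$ if $\Delta(x)$ and the distances from $x$ to all previously selected points exceed $4r(x)$. The selected set $Z$ satisfies $\min\{\Delta,d(\cdot,Z)\}\le4r$, and the balls $\Ball(z,r(z))$, $z\in Z$, are disjoint.

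Let $z\in Z$. Since $r(z)<\Delta(z)$, we have $r(z)^2\mu(\Ball(z,r(z)))\ge\eta^2$. Moreover, $r\ge r(z)/2$ on this ball. Indeed, a point $y$ of the ball with $r(y)<r(z)/2$ would have been processed before $z$. Then $z$ would be within $r(z)+4r(y)<3r(z)$ of an anchor or of an earlier selected point, which is impossible. It follows that $T(\eta)\ge|Z|\eta^2/4$.

Given $i$, put $v=2^i/8$ and choose $\eta=A_0v^{-1/2-1/p}$. Then $T(\eta)\le A_0^{2-\alpha}\eta^\alpha=v\eta^2$, so $|Z|\le4v<2^i$. Hence $q_i\le4\sqrt{T(\eta)}\le4A_0v^{-1/p}$. This gives $A\le4\cdot8^{1/p}A_0$.

\shortsection{Step (II)}
We find many separated balls at the maximizing scale. Choose $\theta$ with $\theta^\alpha=10^{-4}$, and write $r=r_{\eta_*}$ and $r'=r_{\theta\eta_*}$. Maximality gives $T(\theta\eta_*)\le10^{-4}T(\eta_*)$. The set $G=\{x:r'(x)<r(x)/20\}$ therefore satisfies
\[
\int_Gr^2\,d\mu\ge T(\eta_*)-400\,T(\theta\eta_*)\ge\tfrac12T(\eta_*).
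\]
Let $Z$ be a maximal subset of $G$ whose distinct points satisfy $d(z,z')>(r(z)+r(z'))/10$, and put $m=|Z|$. Each $x\in G$ has a $z\in Z$ with $d(x,z)\le(r(x)+r(z))/10$. As $r$ is $1$-Lipschitz, this implies $d(x,z)\le\frac29r(z)$ and $r(x)\le\frac{11}9r(z)$. By the definition of $r$, we have $\mu(\Ball(z,r(z)/2))<4\eta_*^2/r(z)^2$. Thus
\[
\tfrac12T(\eta_*)\le4\big(\tfrac{11}9\big)^2m\eta_*^2\le6m\eta_*^2,
\qquad\text{so}\qquad m\ge\tfrac1{12}(A_0/\eta_*)^{2-\alpha}.
\]

\shortsection{Step (III)}
For $z\in Z$, let $\phi_z=(r(z)/10-d(\cdot,z))_+$. These functions are $1$-Lipschitz and have disjoint supports. They are at most $\Delta$, because $\Delta(x)\ge r(z)-d(x,z)$. On $\Ball(z,r'(z))$ we have $\phi_z\ge r'(z)$. Since $r'(z)<\Delta(z)$,
\[
\|\phi_z\|_\cS^2\ge r'(z)^2\mu(\Ball(z,r'(z)))\ge\theta^2\eta_*^2.
\]
With $\beta=\theta\eta_*$, Steps (I) and (II) give $\beta m^{1/2+1/p}\gtrsim_pA_0\gtrsim_pA$.
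\end{proof}

The sum of any nonempty subfamily of the $\phi_j$ equals its pointwise maximum. Hence all $2^m$ subset sums belong to $K$.

\begin{proof}[Proof of (a)]
Two subset sums in one ball of radius $\beta\sqrt m/4$ differ in at most $m/4$ indices. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-m/8}$ of the sums. Therefore
\[
\sup_\tau\tau^p\log N(\tau,K)\ge\Big(\frac{\beta\sqrt m}4\Big)^p\frac m8\gtrsim_pA^p.
\]
Next fix $\tau$, and let $I\ge0$ be the least integer with $\sqrt2\,A2^{-I/p}\le\tau$. Apply Lemma~\ref{lem:stars} with $\bar q_i=A2^{-i/p}$ and $w_i=2^{i-I-1}$. For $j\ge2^I$ we get $a_j\le\tau$. For $i<I$ and $2^i\le j<2^{i+1}$ we get $a_j\le2^{(I-i)(1/2+1/p)}\tau$. If $I=0$, then $\Psi(\tau)=0$. Otherwise, by the minimality of $I$,
\[
\Psi(\tau)\lesssim_p\sum_{i<I}2^i(I-i)\lesssim2^I\lesssim_p(A/\tau)^p.
\]
Finally, $\log N(5\tau,K)\le\Psi(\tau)$ by Theorem~\ref{thm:upper}. These three inequalities prove (a).
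\end{proof}

\begin{proof}[Proof of (b)]
Use Lemma~\ref{lem:bumps} with $p=2$, and include $\phi_j$ in the sum exactly when $\langle\sigma,\phi_j\rangle>0$. By (A2),
\[
\Rad(\cH^*)\ge\frac1{2n}\sum_j\E|\langle\sigma,\phi_j\rangle|\gtrsim\frac{m\beta}{\sqrt n}\gtrsim\frac A{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}(c)}
\shortsection{Summary}
Only the lower bound remains. Take $F$ from Lemma~\ref{lem:F} and put $f=F\sigma$. Then $f(x)-f(y)$ is $d(x,y)$-subgaussian and $f(x)$ is $\Delta(x)$-subgaussian. We show that $f$ has a small Lipschitz constant on most examples, and we replace it by an extension from those examples. The network bound itself then controls the correlation that is lost.

\shortsection{Step (I)}
Call $r\in2^{\mathbb Z}$ \emph{active} at $x\in U$ if $|\Ball(x,2r)|\ge2|\Ball(x,r/4)|$. The product over $r$ of the ratios $|\Ball(x,2r)|/|\Ball(x,r/4)|$ telescopes to at most $n^3$. Hence at most $3\log_2n$ scales are active at $x$.

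Suppose that $r/2<d(x,y)\le r$. The balls $\Ball(x,r/4)$ and $\Ball(y,r/4)$ are disjoint, and both lie in $\Ball(x,2r)\cap\Ball(y,2r)$. So $r$ is active at the center of whichever contains fewer points.

\shortsection{Step (II)}
The doubling assumption gives $\log N(\epsilon,\Ball(x,r),d)\lesssim D\log(4r/\epsilon)$ for $\epsilon\le r$. Let $s\ge1$ and $t=C(\sqrt D+s)$, with $C$ a large universal constant. Call $x$ \emph{good} if $|f(x)|\le t\Delta(x)$ and
\[
\max_{y\in\Ball(x,r)}|f(y)-f(x)|\le tr\qquad\text{for every $r$ active at $x$}.
\]
By (A4) and the subgaussian tail bound, $x$ fails to be good with probability at most
\[
\omega=2(1+3\log_2n)e^{-s^2}.
\]
By Step (I), $f$ is $2t$-Lipschitz on the good points; note that $f(x)=f(y)$ when $d(x,y)=0$. Extend it to $U$ by (A1), and truncate the extension between $-2t\Delta$ and $2t\Delta$. This gives $h\in2tK$ with $h=f$ at every good point. If no point is good, take $h=0$.

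\shortsection{Step (III)}
Put $u=f-h$. For each edge, $b_e^\top u=0$ unless one of its endpoints in $U$ fails to be good. By H\"older's inequality and (A2),
\[
\big(\E|b_e^\top u|^2\big)^{1/2}\le(2\omega)^{1/4}\big(\E|b_e^\top u|^4\big)^{1/4}\le(2\omega)^{1/4}(2+2t)\,\ell_e .
\]
Choose $s=C'\sqrt{D+\log\log(3n)}$, with $C'$ a large universal constant. The last expression is then at most $\ell_e/2$. Consequently $\E\,u^\top L_cu\le1/4$ for every network $c$, and Cauchy--Schwarz gives
\[
\E\langle\sigma,u\rangle\le\big(\tr L_c^{-1}\big)^{1/2}\big(\E\,u^\top L_cu\big)^{1/2}\le\tfrac12nV_c.
\]
Taking the infimum over $c$, we conclude that
\[
nV\le\tr F=\E\langle\sigma,h\rangle+\E\langle\sigma,u\rangle\le2tn\,\Rad(\cH^*)+\tfrac12nV.
\]
Thus $V\le4t\,\Rad(\cH^*)$, and $t\lesssim\sqrt{D+\log\log(3n)}$. \qed

\end{document}
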